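# Causal discovery of linear acyclic models from six observations per unit

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal questions are often asked of data from many units, such as patients or firms, each observed only a few times. For a single linear acyclic model with arbitrary disturbances, Hoyer et al. (2008) showed that an unlimited sample determines the ngDAG pattern. We ask how much of this survives when every unit has its own coefficients and disturbance densities, so that none of them can be estimated consistently. We show that the whole pattern remains identifiable. Under a mild integrability condition, six observations per unit suffice, whatever the number of variables, while two do not. Without that condition, $2d+4$ suffice, where $d$ bounds the number of parents. The proofs rest on a characterization of linear equations with independent noise by a symmetry that does not involve the coefficients. It yields a bounded score whose mean vanishes exactly on the graphs that fit. We also prove that $2p+4$ observations is the exact minimum for an unbiased test of an equation with $p$ parents.

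## 1 INTRODUCTION

In many sciences it is easier to find another subject than to observe the same subject again. It may be plausible that all subjects share a causal structure. It is seldom plausible that they share the strength of every effect and the distribution of every disturbance.

The theory of linear causal discovery nevertheless starts from one large sample from one model. Such a sample identifies the whole graph when the disturbances are non-Gaussian (Shimizu et al. 2006). When some may be Gaussian, it identifies a partly directed graph called the *ngDAG pattern* (Hoyer et al. 2008). Does a fixed number of observations per unit still determine this pattern, if the parameters vary freely between units?

We show that it does, and the reason can be seen with two variables. Suppose $y=bx+c+e$ with $e$ independent of $x$, and take three independent observations. Given $x_1,x_2,x_3$ and $y_1+y_2+y_3$, the sums
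$$x_1y_2+x_2y_3+x_3y_1\qquad\text{and}\qquad x_2y_1+x_3y_2+x_1y_3 \tag{1}$$
have the same distribution: their terms in $b$ and $c$ coincide, and the rest differ by a cyclic shift of the disturbances. We prove that, for $b\neq0$, the symmetry holds in the reverse direction only if both $x$ and $e$ are Gaussian. A second triple from the same unit lets us estimate the squared violation without bias, and squares cannot cancel between units.

Section 2 specifies the data-generating process and Section 3 reviews earlier work. Section 4 states the identifiability results and lower bounds. Section 5 turns them into a method, and Section 6 works through two examples. Sections 7 and 8 give open questions and a summary.

## 2 POPULATIONS OF LINEAR MODELS

We consider data that arise in the following way:

1. A *model* $M$ generates $\mathbf x=(x_1,\dots,x_n)$ through
$$x_v=\sum_u b_{vu}x_u+c_v+e_v. \tag{2}$$
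The non-zero coefficients form a directed acyclic graph (DAG). The disturbances $e_v$ are independent and have arbitrary densities. No moments are assumed.

2. A *population* $\Pi$ is a probability distribution over models, with the density $p_M(\mathbf x)$ jointly measurable in $M$ and $\mathbf x$. Each unit independently draws its model from $\Pi$. The coefficients, constants and densities may depend on one another in any way.

3. Each unit supplies a *record* of $m$ independent data vectors from its own model.

We borrow three terms from Hoyer et al. (2008). An *ngDAG* $D=(G,ng)$ is a DAG with some nodes marked. A model *instantiates* $D$ if its graph is $G$ and exactly the marked nodes have non-Gaussian disturbances. The *ngDAG pattern* is obtained from the d-separation-equivalence pattern of $G$ by directing all edges at marked nodes as in $G$, and then applying the rules of Meek (1995).

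We say that a population instantiates $D$ if almost all its models instantiate $D$ and are faithful to $G$. The *in-degree* of a DAG is the largest number of parents of a node.

**Definition 1** *A model fits a DAG $H$ if its distribution is generated by some model whose graph is a subgraph of $H$. A population fits $H$ if almost all its models do.*

One of our results uses a condition that limits how often units have sharply concentrated densities.

**Definition 2** *A population is regular if, for every set $C$ of variables and Lebesgue-almost every $\mathbf z$,*
$$\int\sup_{0<r<1}\left(\frac{P_M(\mathbf x_C\in B(\mathbf z,r))}{\operatorname{vol}B(\mathbf z,r)}\right)^{6}d\Pi(M)<\infty,$$
*where $B(\mathbf z,r)$ is the ball of radius $r$ around $\mathbf z$.*

This holds if the disturbance densities have a common bound $K$, since the density of $\mathbf x_C$ is then at most $K^{|C|}$. It also holds for any population of finitely many models.

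## 3 EXISTING METHODS

The `PClingam` method of Hoyer et al. (2008) scores DAGs by the non-Gaussianity of least-squares residuals. Later work has made the orientation step polynomial-time (Cai et al. 2024) and has replaced fixed non-Gaussianity measures by Wasserstein distances (Laplante et al. 2026). Asymptotic tests of fit are also available (Sen and Sen 2014; Schkoda and Drton 2023). All of these concern a large sample from one model.

Shimizu (2012) allows groups with a common causal order and different parameters, and computes residuals within each group. When the group size is fixed, however, the errors in such residuals do not vanish as groups are added. This is the incidental parameter problem of Neyman and Scott (1948). Work on short panels with random coefficients addresses that problem, but takes the direction of the regression as given (Arellano and Bonhomme 2012; Graham and Powell 2012).

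Other methods restrict how units differ. Peters et al. (2016) require an equation that is the same in all environments. Guo et al. (2023) need only two observations per unit, and no linearity, but the mechanisms must vary between units and do so independently of one another. We make no assumption of either kind.

Several of our tools are borrowed. Lei and Bickel (2021) remove nuisance coefficients by cyclically shifting the weights of a linear statistic, in order to test coefficients in a model assumed to be linear. Lemma 1(a) below is a variant of their construction; our contribution is its converse. Estimating a squared discrepancy from independent copies to obtain an unbiased test goes back to Lehmann (1951), and we use the kernel form of Gretton et al. (2012). Conditioning on units whose regressors barely move is familiar from panel data (Graham and Powell 2012). Casalaina-Martin et al. (2017) study, for other targets, how many observations a scoring function needs.

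## 4 IDENTIFIABILITY

We begin by extending (1) to any number of parents.

**Definition 3** *Let $(\mathbf z,y)$ be a random vector with a density, and let $\mathbf z'$ consist of $p\ge0$ of the coordinates of $\mathbf z$. Take $q=p+2$ independent copies $(\mathbf z_j,y_j)$, and let $\mathbf Z'$ have rows $\mathbf z'_j$. Define weights $w_j$ by*
$$\det[\mathbf 1,\mathbf Z',\boldsymbol\eta]=\sum_j w_j\eta_j\quad\text{for all }\boldsymbol\eta\in\mathbb R^q,$$
*and put $W_j=w_1+\dots+w_j$, $W_0=0$. The cyclic pair is*
$$Y^+=\Big(\mathbf z_1,\dots,\mathbf z_q,\sum_j y_j,\sum_jW_jy_j\Big),\qquad Y^-=\Big(\mathbf z_1,\dots,\mathbf z_q,\sum_j y_j,\sum_jW_{j-1}y_j\Big).$$

A determinant with a repeated column vanishes, so $W_q=0$ and $\sum_jw_j\mathbf z'_j=\mathbf 0$. For $p=1$, the last coordinates of $Y^-$ and $Y^+$ are the sums in (1), each minus $x_2\sum_jy_j$.

**Lemma 1** *(a) If $y-\mathbf b\cdot\mathbf z'$ is independent of $\mathbf z$ for some $\mathbf b$, then $Y^+$ and $Y^-$ have the same distribution.*

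*(b) Conversely, if they have the same distribution, there are $\mathbf b$ and $\rho>0$ such that $E[e^{it(y-\mathbf b\cdot\mathbf z')}\mid\mathbf z]$ is non-random for $|t|<\rho$. If $y$ and $\mathbf z$ are affine functions of finitely many independent variables, then $y-\mathbf b\cdot\mathbf z'$ is independent of $\mathbf z$.*

The proofs for this section are collected in the Appendix. Lemma 1 replaces a hypothesis with unknown coefficients by the equality of two observable distributions, and we measure the distance between them with a kernel.

**Definition 4** *Fix a DAG $H$ and a causal order for it. For a node $v$, take $y=x_v$, let $\mathbf z$ be the earlier variables, and let $\mathbf z'$ be the parents of $v$. Form cyclic pairs $Y^\pm$ and $\tilde Y^\pm$ from two disjoint blocks of one record. With $k(\mathbf a,\mathbf a')=\exp(-\|\mathbf a-\mathbf a'\|^2/2)$, put*
$$s_v=\tfrac12\big[k(Y^+,\tilde Y^+)+k(Y^-,\tilde Y^-)-k(Y^+,\tilde Y^-)-k(Y^-,\tilde Y^+)\big]. \tag{3}$$
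*The score of $H$ is $S_H=\frac1n\sum_vs_v$.*

The score lies in $[-1,1]$. If $H$ has in-degree $d$, it uses $2d+4$ data vectors.

**Theorem 1** *Under every distribution with a density, $ES_H\ge0$. Under a linear acyclic model, $ES_H=0$ if and only if the model fits $H$.*

The theorem is exact at this sample size, and no non-Gaussian distribution escapes it. The next lemma links fit to patterns. It is essentially the theorem of Hoyer et al. (2008), restated for a single distribution, and we prove it for completeness. For $D=(G,ng)$, let $\mathcal E(D)$ be the set of DAGs that are d-separation-equivalent to $G$ and agree with $G$ on all edges at marked nodes.

**Lemma 2** *If a faithful model instantiates $D$, then among the DAGs that it fits, those with the fewest edges are exactly the members of $\mathcal E(D)$.*

By the soundness and completeness of the rules of Meek (1995), an edge of the ngDAG pattern is directed exactly when all members of $\mathcal E(D)$ agree on it. Since every unit can be rewritten on every member of $\mathcal E(D)$, no record length can orient further edges. Our main result is that short records already reach this limit.

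**Theorem 2** *Let two populations give the same distribution to records of length $m$, and let $H$ be a DAG. Suppose that either*

*(a) both populations are regular and $m\ge6$, or*

*(b) $H$ has in-degree at most $d$ and $m\ge2d+4$.*

*Then one population fits $H$ if and only if the other does. Consequently, if the populations instantiate ngDAGs (both of in-degree at most $d$ in case (b)), these have the same ngDAG pattern.*

In case (a), a node may have a hundred parents whose coefficients change from unit to unit, and six observations still suffice. In contrast to the setting of Guo et al. (2023), two do not.

**Proposition 1** *There are regular populations, instantiating ngDAGs with patterns $x\to y$ and $y\to x$, whose records of length two have the same distribution.*

Finally, we ask whether (3) could use fewer observations. Theorem 2(a) suggests that it might, but the proof of that result takes a limit of statistics that are not uniformly bounded. For a bounded statistic, each parent costs exactly two observations.

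**Theorem 3** *Let $p\ge1$ and $m\le2p+3$, and let $\delta$ be a bounded measurable function of $m$ independent copies of $(\mathbf z,y)\in\mathbb R^p\times\mathbb R$. Suppose that $E\delta\ge0$ under every density. Suppose also that $E\delta=0$ under every density for which $y=\mathbf b\cdot\mathbf z+c+e$, with $e$ standard Gaussian and independent of $\mathbf z$. Then $E\delta=0$ under every density.*

A level-$\alpha$ test is *unbiased* if its power is at least $\alpha$ under every alternative. Take $\delta$ to be its rejection probability minus $\alpha$; by continuity, $E\delta=0$ under the null hypothesis. Theorem 3 then shows that, with at most $2p+3$ observations, every unbiased test of "$y$ is linear in $\mathbf z$ plus independent noise" has power identically $\alpha$. With $2p+4$ observations, rejecting with probability $\alpha+\min(\alpha,1-\alpha)s_v$ is unbiased and, by Lemma 1, non-trivial.

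For two variables, it follows that no bounded score on five observations has the properties in Theorem 1. For larger graphs, Theorem 3 concerns each equation separately, with the distribution of its parents unrestricted.

## 5 PANEL-LINGAM

Suppose we have $N$ records of length $2d+4$, and the true DAG $G$ has in-degree at most $d$. The following method, which we call `PanelLingam`, estimates no coefficient and runs no normality test.

1. For each DAG $H$ of in-degree at most $d$, average $S_H$ over the units to obtain $\bar S_H$.

2. Retain the DAGs with $\bar S_H\le\tau$.

3. Among these, keep those with the fewest edges. Return their union, directing an edge only if they all agree on it.

If the population fits $H$, Theorem 1 and Hoeffding's inequality give
$$P(\bar S_H>\tau)\le e^{-N\tau^2/2}. \tag{4}$$
With $\tau=\sqrt{2\log(1/\alpha)/N}$, Step 2 therefore gives a confidence set for $G$ of level $1-\alpha$. It is valid for every $N$ and every population on $G$, and it does not require faithfulness.

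If the population does not fit $H$, then $\bar S_H$ converges almost surely to a positive number. Suppose the population instantiates an ngDAG, and take $\tau=N^{-1/3}$. By (4), the Borel–Cantelli lemma and Lemma 2, Step 3 almost surely returns its pattern for all large $N$.

Even one record is informative. For two variables, answer $x\to y$ with probability $\frac12+\frac14(S_{y\to x}-S_{x\to y})$, and $y\to x$ otherwise. This rule uses six observations. By Theorem 1 and Lemma 2, it is correct with probability strictly above one half in every model with a non-zero coefficient and a non-Gaussian disturbance. The margin can be arbitrarily small.

## 6 EXAMPLES

We give two exact examples and report no simulations.

The first is the chain $x\to y\to z$ of Hoyer et al. (2008), in which only $e_z$ is non-Gaussian. Let both coefficients, both Gaussian variances and the density of $e_z$ vary arbitrarily between units. With six observations per unit, the mean score is zero for $x\to y\to z$ and $x\leftarrow y\to z$, and positive for $x\leftarrow y\leftarrow z$. We recover the same pattern, $x-y\to z$, as from an unlimited sample of one model.

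The second shows why two blocks are used. Let $y=bx+e$, where $x$ and $e$ are independent and centred, with variances $\sigma_x^2,\sigma_e^2$ and third moments $\kappa_x,\kappa_e$. For three observations put
$$V=\det[\mathbf 1,\mathbf y,\mathbf x]\,\det[\mathbf 1,\mathbf y,\mathbf y^2],$$
where the square is taken entrywise. The cyclic symmetry for the wrong direction $y\to x$ would imply $EV=0$. Expanding the determinants gives
$$EV=6\big(E[y^2]E[xy^2]-E[y^3]E[xy]\big)=6b\,(b\sigma_e^2\kappa_x-\sigma_x^2\kappa_e).$$
Take $b=1$ and $x$ standard Gaussian. Let $e$ be a centred unit exponential in half the units, and its negative in the others. Then $EV=-12$ in the first half and $+12$ in the second, so the population mean is zero. The product of $V$ over two blocks of the same unit has mean $144$ in both halves.

## 7 FUTURE WORK

Theorem 3 is sharp, but our bounds for identifiability are not. For regular populations, the smallest sufficient record length lies between three and six, and we have not determined it. We also do not know whether it must grow with $d$ when regularity is dropped.

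On the practical side, the power of (3) depends on the scale of the data and remains to be studied. Averaging the score over reorderings of a record preserves its mean and cannot increase its variance. For large graphs, the enumeration in Step 1 would have to be replaced by a search.

## 8 SUMMARY

Identifying the ngDAG pattern does not require a large sample from any one model. Six observations per unit suffice in every regular population, and $2d+4$ suffice in every population of in-degree at most $d$. Both results follow from a cyclic symmetry that characterizes linear equations with independent noise. The same symmetry gives finite-sample confidence sets for the graph, and an unbiased test of each equation at the smallest possible sample size.

# APPENDIX

We use the Darmois–Skitovich theorem (Kagan et al. 1973, Theorem 3.1.1): if two linear forms in finitely many independent variables are independent, every variable with a non-zero coefficient in both is Gaussian. It has the following consequence.

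**Lemma 3** *Let $r,z_1,\dots,z_k$ be affine functions of finitely many independent variables, and let $0<\rho<\infty$. If $E[e^{itr}\mid z_l]$ is non-random for every $l$ and all $|t|<\rho$, then $r$ is independent of $(z_1,\dots,z_k)$.*

**Proof:** Let $\eta$ be a further independent variable with characteristic function $(1-|t|/\rho)_+$. Then $r+\eta$ is independent of each $z_l$, so no non-Gaussian variable occurs both in $r$ and in some $z_l$. The joint characteristic function of $(r,\mathbf z)$ at $(t,\mathbf s)$ is therefore the product of the two marginal ones and $\exp(-t\,\mathbf g\cdot\mathbf s)$, where $\mathbf g$ holds the covariances between the Gaussian parts. The hypothesis, applied near the origin, forces each $g_l=0$. ∎

**Proof of Lemma 1:** (a) Write $y_j=\mathbf b\cdot\mathbf z'_j+e_j$. Since $\sum_jw_j\mathbf z'_j=\mathbf 0$, the terms in $\mathbf b$ are the same in $Y^+$ and $Y^-$. Since $W_0=W_q=0$, we have $\sum_jW_{j-1}e_j=\sum_jW_je_{j+1}$, where $e_{q+1}=e_1$. A cyclic shift of the $e_j$ thus turns $Y^+$ into $Y^-$, and it preserves their joint distribution with the $\mathbf z_j$.

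(b) Let $\psi_{\mathbf z}$ be the conditional characteristic function of $y$ given $\mathbf z$. For almost every tuple $(\mathbf z_1,\dots,\mathbf z_q)$, the hypothesis gives
$$\prod_j\psi_{\mathbf z_j}(s+tW_j)=\prod_j\psi_{\mathbf z_j}(s+tW_{j-1}) \tag{5}$$
for all rational $s,t$, and hence for all real $s,t$. Call a tuple *good* if (5) holds for all its rearrangements and all $w_j\ne0$. Almost every tuple is good, because $\mathbf z'$ has a density.

Fix a good tuple. Let $(-\rho,\rho)$ be the largest interval around zero on which no $\psi_{\mathbf z_j}$ vanishes. Let $L_j$ be the continuous logarithm of $\psi_{\mathbf z_j}$ there, with $L_j(0)=0$. Whenever all arguments lie in this interval,
$$\sum_j\big[L_j(s+tW_j)-L_j(s+tW_{j-1})\big]=0, \tag{6}$$
since the left side is continuous, takes values in $2\pi i\mathbb Z$, and vanishes at $t=0$.

Exchanging $\mathbf z_1$ and $\mathbf z_2$ changes the weights to $-(w_2,w_1,w_3,\dots,w_q)$. Write (6) for the exchanged tuple, with $-t$ in place of $t$, and subtract. The terms with $j\ge3$ cancel, and $F=L_1-L_2$ satisfies
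$$F(s+tw_1+tw_2)-F(s+tw_1)-F(s+tw_2)+F(s)=0.$$
Dividing by $t^2$ and letting $t\to0$ gives $w_1w_2F''=0$ in the sense of distributions, so $F$ is affine. As $F(0)=0$ and $F(-s)=\overline{F(s)}$, it is a purely imaginary multiple of $s$.

By rearrangement the same holds for every pair of indices, so $L_j(s)=L_2(s)+i\theta_js$ with $\theta_j$ real. In particular the $|\psi_{\mathbf z_j}|$ coincide on the interval, so $\rho$ is the first positive zero of each $\psi_{\mathbf z_j}$, or is infinite. On substituting into (6), the terms in $L_2$ telescope and leave
$$\sum_jw_j\theta_j=0. \tag{7}$$

By Fubini's theorem, fix $\mathbf z_2,\dots,\mathbf z_q$ so that the tuple is good for almost every $\mathbf z_1$. Then $\rho$, $w_1$ and $\theta_2,\dots,\theta_q$ do not depend on $\mathbf z_1$, while $w_2,\dots,w_q$ are affine in $\mathbf z'_1$. So (7) gives $\theta_1=\mathbf b\cdot\mathbf z'_1+c$ for fixed $\mathbf b$ and $c$. Hence, for almost every $\mathbf z$,
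$$e^{-it\,\mathbf b\cdot\mathbf z'}\psi_{\mathbf z}(t)=e^{itc}\psi_{\mathbf z_2}(t)\qquad(|t|<\rho).$$
This is the first claim. The second follows from Lemma 3. ∎

**Proof of Theorem 1:** We have $k(\mathbf a,\mathbf a')=\int e^{i\boldsymbol\omega\cdot(\mathbf a-\mathbf a')}d\mathcal N(\boldsymbol\omega)$, where $\mathcal N$ is the standard Gaussian measure. The two blocks are independent and identically distributed, so
$$Es_v=\tfrac12\int\big|Ee^{i\boldsymbol\omega\cdot Y^+}-Ee^{i\boldsymbol\omega\cdot Y^-}\big|^2d\mathcal N(\boldsymbol\omega). \tag{8}$$
This is non-negative, and it is zero exactly when $Y^+$ and $Y^-$ have the same distribution. Under a linear acyclic model, Lemma 1 shows that this happens exactly when $x_v$, minus some linear function of its parents in $H$, is independent of all earlier variables. That holds for every $v$ if and only if the model fits $H$. ∎

**Proof of Lemma 2:** Suppose the model fits $H$. By faithfulness, every d-separation in $H$ holds in $G$, so the skeleton of $H$ contains that of $G$. The model fits $G$, so an $H$ with the fewest edges has the same skeleton as $G$.

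Fix such an $H$. In an unshielded triple, take a set that separates the endpoints in $H$, and hence in $G$. In either graph, the middle node is a collider exactly when it lies outside this set. So $H$ and $G$ have the same unshielded colliders and are d-separation-equivalent (Verma and Pearl 1990).

Let $\mathbf B$ and $\mathbf B'$ be the coefficient matrices on $G$ and $H$. By minimality, $\mathbf B'$ uses every edge of $H$. Put $\mathbf A=(\mathbf I-\mathbf B)^{-1}$ and $\mathbf A'=(\mathbf I-\mathbf B')^{-1}$. Up to constants, the disturbances on $H$ are $\mathbf e'=\mathbf R\mathbf e$, where $\mathbf R=(\mathbf I-\mathbf B')\mathbf A$ is invertible.

For a marked node $v$, the Darmois–Skitovich theorem shows that column $v$ of $\mathbf R$ has a single non-zero entry $\lambda$, in some row $j$. Different marked nodes give different rows. The remaining components of $\mathbf e'$ are then an invertible linear function of the Gaussian disturbances. Thus $e'_j$ is independent of all Gaussian disturbances. It equals $\lambda e_v$ plus a combination of them, so that combination is zero.

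It follows that row $j$ of $\mathbf I-\mathbf B'$ is $\lambda$ times row $v$ of $\mathbf I-\mathbf B$. Since $\mathbf A=\mathbf A'\mathbf R$, column $v$ of $\mathbf A$ is $\lambda$ times column $j$ of $\mathbf A'$. The $j$th entries give $(\mathbf I-\mathbf B)_{vj}\ne0$ and $A_{jv}\ne0$. If $j\neq v$, then $j$ would be both a parent and a descendant of $v$. So $j=v$ and $\lambda=1$, and $v$ has the same parents in both graphs. Hence $H\in\mathcal E(D)$.

Conversely, let $H\in\mathcal E(D)$. Replace the non-Gaussian disturbances by standard Gaussian ones. The resulting density factorizes into linear Gaussian conditionals along both $G$ and $H$. Marked nodes have the same parents in both graphs, and so the same factors. Replace those factors by the original ones on both sides. This expresses the original density as that of a model on $H$, which has as few edges as $G$. ∎

**Proof of Theorem 2:** By Theorem 1, a population fits $H$ exactly when the mean of $S_H$ over records is zero. This proves the first claim in case (b).

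For case (a), fix variables $u,v$ and a set $C$ containing neither. Let $s$ be the statistic (3) for $(\mathbf z,y)=(x_u,x_v)$, with either $p=0$ or $p=1$. It uses at most six observations. Let $\sigma_M(\mathbf z)\ge0$ be its mean under the conditional distribution of $(x_u,x_v)$ given $\mathbf x_C=\mathbf z$ in the model $M$. Write $p_{M,C}$ for the density of $\mathbf x_C$. We claim that, for almost every $\mathbf z$, along $r=1/2,1/3,\dots$,
$$\frac{E\big[s\cdot1\{\text{all six values of }\mathbf x_C\text{ lie in }B(\mathbf z,r)\}\big]}{(\operatorname{vol}B(\mathbf z,r))^6}\longrightarrow\int p_{M,C}(\mathbf z)^6\,\sigma_M(\mathbf z)\,d\Pi(M). \tag{9}$$
To see this, regard the density of $(\mathbf x_C,x_u,x_v)$ as an integrable function of $\mathbf z$ with values in $L^1(\mathbb R^2)$. By the Lebesgue differentiation theorem for Bochner integrals, its averages over $B(\mathbf z,r)$ converge in $L^1(\mathbb R^2)$ to its value at almost every $\mathbf z$. This gives (9) for a single model. By Fubini's theorem, for almost every $\mathbf z$ this convergence holds for almost every $M$. Regularity supplies a dominating function, which proves (9). If $C$ is empty, no limit is needed.

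Since $\sigma_M\ge0$, the distribution of records therefore determines whether $\sigma_M(\mathbf x_C)=0$ almost surely in almost every model.

Suppose the second population fits $H$, and number the variables in a causal order of $H$. By Lemma 1(a), almost all its models satisfy the following for all $u<v$:

(i) Given $x_1,\dots,x_{u-1}$, the statistic with $p=1$ has mean zero.

(ii) If $u$ is not a parent of $v$ in $H$, then given the other variables before $v$, the statistic with $p=0$ has mean zero.

By (9), almost every model $M$ of the first population also satisfies (i) and (ii). Fix such an $M$. We remove one variable at a time, in the manner of Shimizu et al. (2011).

Suppose that there are residuals $r_u,\dots,r_n$, jointly independent of $(x_1,\dots,x_{u-1})$, where each $r_v$ is $x_v$ minus a linear function of those variables. This is trivial for $u=1$. The conditional distribution in (i) is then a translate of that of $(r_u,r_v)$, which are affine in the disturbances. By (8) and Lemma 1(b), for each $v>u$ there is $a_v$ such that $r_v-a_vr_u$ is independent of $r_u$. By Lemma 3, the whole vector $(r_v-a_vr_u)_{v>u}$ is independent of $r_u$. This vector and $r_u$ are jointly independent of $(x_1,\dots,x_{u-1})$, so the vector is independent of $(x_1,\dots,x_u)$. This completes the induction.

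Thus $x_v=\sum_{u<v}\beta_{vu}x_u+\epsilon_v$, with $\epsilon_v$ independent of the earlier variables. For $p=0$, equality in distribution of the cyclic pair says that $y_1$ and $y_2$ can be exchanged while $\mathbf z_1,\mathbf z_2$ stay fixed, which implies that $y$ is independent of $\mathbf z$. So (ii) says that the conditional distribution of $x_v$ given the earlier variables does not depend on $x_u$. Those variables have a joint density, so $\beta_{vu}=0$. Hence $M$ fits $H$. The roles of the two populations are symmetric, which proves the first claim in case (a).

For the last claim, Lemma 2 shows that $\mathcal E(D)$ is the set of DAGs with the fewest edges that a population instantiating $D$ fits. Equivalent DAGs have the same in-degree, since they are linked by covered edge reversals (Chickering 1995), each of which exchanges the numbers of parents of two nodes. So the restriction in case (b) excludes no member of $\mathcal E(D)$. The two populations therefore have the same $\mathcal E(D)$, and hence the same pattern. ∎

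**Proof of Proposition 1:** Let $\pi$ be a normal–Wishart density on the parameters of a bivariate Gaussian distribution. We construct a regular population with pattern $x\to y$ whose records of length two are distributed as those of this Gaussian population. Exchanging $x$ and $y$ then gives the other population.

Use coordinates $(\mu,\nu,\eta)$, where $\mu$ and $\nu$ are the mean and variance of $x$, and $\eta$ specifies the Gaussian regression of $y$ on $x$. In these coordinates $\pi$ is positive and continuous. Let $g=g_{\mu,\nu}$ be the density of $x$, and put $h=\partial_\mu g_{\mu,\nu/2}$. Then $|h|\le K\nu^{-1/2}g$ for an absolute constant $K$. The heat equation gives
$$\partial_\mu g\otimes\partial_\mu g=\mathcal L(g\otimes g),\qquad\mathcal L=\tfrac12\partial_\mu^2-\partial_\nu. \tag{10}$$
Write $\mathcal L^*=\frac12\partial_\mu^2+\partial_\nu$ for the adjoint.

Choose smooth, compactly supported functions $a_j(\mu,\nu,\eta)\ge0$, $j\ge1$, whose sum $a$ is positive everywhere. Scale them so that
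$$|\mathcal L^*a_j|\le2^{-j-1}\pi,\qquad a_j(\mu,\nu/2,\eta)\le2^{-j}K^{-2}\nu\,\pi(\mu,\nu,\eta).$$
Each $\mathcal L^*a_j$ integrates to zero, so $\pi_0=\pi-\sum_j\mathcal L^*a_j$ is a probability density between $\pi/2$ and $3\pi/2$. Define $\varepsilon>0$ by $\pi_0\varepsilon^2=\frac12a(\mu,\nu/2,\eta)$. Then $\varepsilon|h|\le g$.

Each unit draws $(\mu,\nu,\eta)$ from $\pi_0$, together with a fair sign. It gives $x$ the density $g\pm\varepsilon h$ and generates $y$ by the regression $\eta$. This density is not Gaussian, because its ratio to $g$ tends to one at infinity without being constant. The slope is almost surely non-zero, so the model is faithful and the pattern is $x\to y$. The population is regular, because each joint density is at most twice the corresponding Gaussian one and a Wishart matrix has all moments.

We suppress the factors for $y$ given $x$, which depend only on $\eta$. By (10) and integration by parts, the density of a record of length two is
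$$\int\pi_0\,(g\otimes g+\varepsilon^2h\otimes h)=\int\pi_0\,g\otimes g+\sum_j\int a_j\,\mathcal L(g\otimes g)=\int\pi\,g\otimes g.\qquad∎$$

**Proof of Theorem 3:** We may assume that $\delta$ is symmetric in the observations, and we show that it then vanishes almost everywhere. Let $\gamma$ be the standard Gaussian density. For $\mathbf f\in\mathbb R^m$ and $\mathbf Z=(\mathbf z_1,\dots,\mathbf z_m)$, put
$$\delta_{\mathbf f}(\mathbf Z)=\int\delta(\mathbf Z,\mathbf y)\prod_j\gamma(y_j-f_j)\,d\mathbf y.$$
For almost every $\mathbf Z$, any $p+1$ or fewer of its points are affinely independent, and $\mathbf Z$ is a Lebesgue point of $\delta_{\mathbf f}$ for all rational $\mathbf f$. Fix such a $\mathbf Z$. Gaussian convolution is injective on bounded functions and yields continuous functions, so it suffices to show that $\delta_{\mathbf f}(\mathbf Z)=0$ for rational $\mathbf f$.

We first pass to a design concentrated on these points. Let $U_j^r$ be the uniform density on the cube of side $r$ centred at $\mathbf z_j$. For each map $a$ from $\{1,\dots,m\}$ to itself, average $\delta$ over its design arguments, drawing the $l$th from $U^r_{a(l)}$. These finitely many functions of $\mathbf y$ are uniformly bounded, so along some sequence $r\to0$ they have weak-$*$ limits $\delta^a\in L^\infty(\mathbb R^m)$. For non-negative $P_1,\dots,P_m\in L^1(\mathbb R)$, define
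$$\Psi(P_1,\dots,P_m)=\sum_a\int\delta^a(\mathbf y)\prod_lP_{a(l)}(y_l)\,d\mathbf y.$$
This is the limit of the integrals of $\delta$ against $(\sum_jU_j^r\otimes P_j)^{\otimes m}$, so $\Psi\ge0$.

Group the terms by the counts $\alpha_j=|a^{-1}(j)|$, which sum to $m$:
$$\Psi(\lambda_1P_1,\dots,\lambda_mP_m)=\sum_\alpha\lambda^\alpha\,\Psi_\alpha(P_1,\dots,P_m). \tag{11}$$
The term $\Psi_\alpha$ does not involve $P_j$ if $\alpha_j=0$, and is a bounded linear functional of $P_j$ if $\alpha_j=1$. Write $\Psi_\alpha[\mathbf f]$ for its value at $P_j=\gamma(\cdot-f_j)$. For rational $\mathbf f$, the Lebesgue point property gives $\Psi_{(1,\dots,1)}[\mathbf f]=m!\,\delta_{\mathbf f}(\mathbf Z)$. It therefore suffices to show that every $\Psi_\alpha[\cdot]$ vanishes identically.

Call $\mathbf f$ *affine* if $f_j=\mathbf b\cdot\mathbf z_j+c$ for some $\mathbf b,c$. In that case $\sum_j\lambda_jU^r_j(\mathbf z)\gamma(y-f_j)$ is within $O(r)$ in $L^1$ of $\sum_j\lambda_jU^r_j(\mathbf z)\gamma(y-\mathbf b\cdot\mathbf z-c)$, which is a multiple of a density with $E\delta=0$. So (11) vanishes for all $\lambda\ge0$, and every $\Psi_\alpha[\mathbf f]$ is zero at affine $\mathbf f$.

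Suppose that some $\Psi_\alpha[\cdot]$ is not identically zero. Among the supports of such $\alpha$, choose one, $J$, that is minimal under inclusion. Let $\mathcal A$ be the set of such $\alpha$ with support $J$, and let $\alpha$ now be a vertex of the convex hull of $\mathcal A$.

Fix $\mathbf f$ and an index $j$ with $\alpha_j=1$. In (11), set $\lambda_l=0$ outside $J$, take $P_l=\gamma(\cdot-f_l)$ for $l\ne j$, and let $P_j$ be an arbitrary density. The terms $\Psi_\beta$ with $\beta_j=0$ vanish by the minimality of $J$. Those with $\beta_j=1$ and $\beta\notin\mathcal A$ also vanish, because they vanish when $P_j$ is a translate of $\gamma$, and these translates span a dense subspace of $L^1$. Dividing by $\lambda_j$ and letting $\lambda_j\to0$ gives
$$\sum_{\beta\in\mathcal A,\ \beta_j=1}\Psi_\beta\prod_{l\in J\setminus\{j\}}\lambda_l^{\beta_l}\ \ge\ 0.$$
Choose $\boldsymbol\omega$ with $\boldsymbol\omega\cdot\alpha>\boldsymbol\omega\cdot\beta$ for all other $\beta\in\mathcal A$. Put $\lambda_l=e^{t\omega_l}$ and let $t\to\infty$. This shows that $\Psi_\alpha\ge0$ for every density $P_j$.

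Thus $\Psi_\alpha=\int\phi P_j$ for some bounded $\phi\ge0$ that depends on the other coordinates of $\mathbf f$. If $\Psi_\alpha[\mathbf f]=0$, then $\phi=0$ almost everywhere, since $\gamma>0$. The zero set of $\Psi_\alpha[\cdot]$ is therefore closed under arbitrary changes of any coordinate with $\alpha_j\le1$.

Because $m\le2p+3$, at most $p+1$ indices have $\alpha_j\ge2$. By affine independence, every $\mathbf f$ agrees on those indices with an affine vector, at which $\Psi_\alpha$ vanishes. Changing the other coordinates one at a time gives $\Psi_\alpha[\mathbf f]=0$ for every $\mathbf f$. This contradicts the choice of $\alpha$. ∎
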